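# Representation of Discrete Optimization Problems by Additive Dynamic Programs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Smith (1980) proved that a discrete decision problem which is strongly (weakly) represented by a sequential decision process is so represented by one with a strictly monotonic (monotonic) cost function. We strengthen both conclusions to additivity and give conditions for each kind of representation which refer only to the problem. These cost functions, like Smith's, depend on the solution of the instance.

Our main results remove this dependence for the problem of finding a cheapest member of a family of $n$-element sets. A process is *local* if each step sees only its state, the accumulated cost, the current decision and that decision's price. Suppose that a local process finds an optimal solution for all prices. It need not compute the optimal value, and its automaton may accept infeasible sequences. We show that on a fixed part of the same automaton, plain addition of prices yields the optimal value and all optimal sets, in each of three cases:

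1. Prices are real, solutions take one element from each of $n$ blocks, and the cost functions are Borel.
2. Prices are real and the cost functions are nondecreasing in cost and price.
3. Prices are integers, solutions take one element from each block, the family is not a product, and the process is monotonic.

In the third case monotonicity cannot be replaced by the principle of optimality: the number of states needed can then fall from $2^n/(6n^2)$ to $2n$. The three results extend to nonserial processes.

## 1. Introduction

Mitten (1964) identified monotonicity of the cost function as the property on which dynamic programming rests. Karp and Held (1967) modelled a dynamic program as a finite automaton with a cost function and asked which problems have such a model. Ibaraki (1972, 1975) studied subclasses of these models and their minimal representations. For a single fixed input he showed that strictly monotonic processes and additive processes have the same sets of optimal policies, namely the regular sets. Maruyama (2017) treats nondeterministic processes.

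Smith (1980) considered one automaton serving all inputs. He called a representation strong if the functional equations deliver all optimal policies, and weak if they deliver some. His Theorems 4 and 7 say that the cost function of a strong representation can be made strictly monotonic, and that of a weak representation monotonic, without changing the automaton.

Two questions remain. First, these theorems convert one representation into another and do not say which problems have one. Theorem 1 and Corollary 1 answer this by an elementary argument, and replace both kinds of monotonicity by additivity.

The second question is harder. The new cost functions are defined from the optimal costs of the instance, so an algorithm would have to solve the instance before it could evaluate them. We ask whether there is a normal form which does not depend on the input. For the linear problems and local processes described in the abstract, Theorems 2 and 3 give the simplest possible one: delete some transitions and add up the prices. Theorem 4 shows that on integer prices Smith's theorems become false, by an exponential margin, if locality has to be preserved. Theorem 5 treats nonserial processes.

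These results connect the representation theory with lower bounds for dynamic programming. The bounds of Jerrum and Snir (1982), Jukna (2015) and Jukna and Seiwert (2019) concern recursions which use only minimization and addition; see also (Bompadre 2012, Jukna 2014). Our theorems carry such bounds over to nonlinear and discontinuous cost functions, in the three cases listed, with no loss. For example, the recursion of Bellman (1962) and Held and Karp (1962) for the travelling salesman problem has exactly the least number of states among monotonic local processes.

Three other lines of work are close.

- Hertrich and Stargalla (2026) prove lower bounds for tropical circuits with multiplication by positive constants. Those circuits need not trace back a solution, and neither their results nor ours contain the other.
- Numeroso (2026) extracts additive programs from networks with nonnegative linear messages.
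- Buresh-Oppenheim, Davis and Impagliazzo (2011) prove a lower bound for bipartite matching in a different model, whose states depend on the data.

We know of no earlier reduction of general cost functions to addition which keeps the automaton and is independent of the input.

## 2. Definitions.

A *discrete decision problem* (ddp) $D=(A,S,P,f)$ consists of a finite alphabet $A$ of decisions, a set $S\subseteq A^*$ of feasible policies, a set $P$ of inputs, and an objective $f:S\times P\to\mathbb R$. The set $O(D,p)$ of policies minimizing $f(\cdot,p)$ is assumed nonempty.

An *automaton* $M=(A,Q,q_0,Q_f,t)$ is finite and deterministic, and $t$ may be partial. Unreachable states are discarded. We write $t(x)$ for the state reached by the sequence $x$, $e$ for the empty sequence, and $L(M)$ for the accepted set. A *subautomaton* is obtained by deleting transitions and making some final states nonfinal.

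A *sequential decision process* (sdp) $\Pi$ on $M$ assigns real costs by

$$g(e,p)=k(p),\qquad g(xa,p)=h(g(x,p),t(x),a,p).$$

Let $O(\Pi,p)$ be the set of accepted sequences of least cost, and $G(q,p)$ the least cost of reaching $q$. A sequence is *traceable* at $p$ if each of its prefixes has least cost among the sequences reaching the same state. Smith calls these sequences completely optimal; they are the ones recovered from the tables of the dynamic program. If every state is reached by a traceable sequence, then the functional equations hold:

$$G(q_0,p)=k(p),\qquad G(q,p)=\min_{t(q',a)=q}h(G(q',p),q',a,p)\quad(q\ne q_0).$$

The *principle of optimality* says that every least cost sequence reaching a state is traceable.

The sdp $\Pi$ *weakly represents* $D$ if $L(M)=S$ and, for every $p$, each state is reached by a traceable sequence and $O(\Pi,p)\subseteq O(D,p)$. It *strongly represents* $D$ if in addition $O(\Pi,p)=O(D,p)$ and the principle of optimality holds for every $p$.

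As in (Smith 1980), $\Pi$ is *monotonic* if

$$t(x)=t(y),\quad g(x,p)\le g(y,p)\quad\Longrightarrow\quad g(xa,p)\le g(ya,p).$$

It is *strictly monotonic* if the same implication holds with strict inequalities. It is *additive* if $h(c,q,a,p)=c+w(q,a,p)$ for some $w$. An additive sdp is strictly monotonic and satisfies the principle of optimality.

**Linear problems.** Let $n\ge2$ and let $\mathcal F$ be a nonempty family of $n$-element subsets of $A$. A sequence is *legal* if it is an ordering of a member of $\mathcal F$. Let $\Lambda$ be $\mathbb R_+=(0,\infty)$ or $\mathbb N=\{1,2,\dots\}$. In the ddp $D(\mathcal F,\Lambda)$ the feasible policies are the legal sequences, an input is a price function $p:A\to\Lambda$, and the objective is the total price.

The family is *partitioned* if $A$ is divided into blocks $A_1,\dots,A_n$ and each member has exactly one element in each block. We then write $p_X$ for the vector of the $n$ prices of $X$. If the element of $X$ is strictly cheapest in every block, then $X$ is the only optimal member.

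A partitioned family is *decomposable* if there is a nonempty proper set $I$ of blocks such that, for all $Y,Z\in\mathcal F$, the set agreeing with $Y$ on $I$ and with $Z$ elsewhere is in $\mathcal F$. This means that the problem consists of two independent problems. In an indecomposable family no block has the same element in all members.

**Local processes.** An sdp is *local* if $k$ is constant and $h(c,q,a,p)=h_{q,a}(c,p(a))$. The cost of a sequence then depends only on the sequence and the prices of its own decisions.

We say that $\Pi$ *solves* $D$ if for every $p$

$$O(\Pi,p)\subseteq O(D,p)\quad\text{and}\quad O(\Pi,p)\text{ contains a traceable sequence}.$$

Every weak representation solves $D$. The main relaxation is that $L(M)=S$ is not required, so constraints may be enforced by the cost function instead of the states. In Smith's terms, one may admit illegal sequences to $S$ at a prohibitive cost. An sdp *within* $M$ is an sdp on a subautomaton of $M$.

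An automaton *lists* $\mathcal F$ if it accepts only legal sequences and accepts at least one ordering of each member. Remove from such an automaton the states on no accepting run, and put $k=0$ and $h=c+p(a)$. We call the result the *standard process*. It is local and additive, and it solves $D(\mathcal F,\Lambda)$. Its functional equations give the true optimal value and at least one ordering of every optimal member.

## 3. Additive representations of a discrete decision problem.

We begin with arbitrary problems and processes. Since additive processes are strictly monotonic, the next theorem contains Smith's Theorems 4 and 7.

**Theorem 1.** Let $L(M)=S$.

(a) $D$ is strongly represented by an sdp on $M$ iff each $O(D,p)$ is the set accepted by a subautomaton of $M$.

(b) $D$ is weakly represented by an sdp on $M$ iff each $O(D,p)$ contains a policy whose run repeats no state.

In both cases the sdp may be taken additive.

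*proof:* (only if): Fix $p$. Keep the transitions $(q,a)$ with $h(G(q,p),q,a,p)=G(t(q,a),p)$, and keep as final those final states which minimize $G(\cdot,p)$. By induction on length, a sequence is traceable iff its run uses only the transitions kept. So this subautomaton accepts exactly the traceable members of $O(\Pi,p)$.

In case (a) these form $O(D,p)$. In case (b) they form a nonempty subset of $O(D,p)$, and the run of a shortest one repeats no state.

(if): Fix $p$. Let $N$ be the given subautomaton in case (a). In case (b) let $N$ be the given run, with only its last state final. Put $\pi(q)=0$ if $q$ is final in $N$, and $\pi(q)=1$ otherwise. Define $k(p)=\pi(q_0)$ and

$$w(q,a,p)=\pi(t(q,a))-\pi(q)+\begin{cases}0&\text{if $(q,a)$ is a transition of }N,\\1&\text{otherwise.}\end{cases}$$

Then $g(x,p)$ is $\pi(t(x))$ plus the number of steps of $x$ outside $N$. These are nonnegative integers, so all least costs are attained. By additivity every least cost sequence is traceable. Finally $g(x,p)=0$ iff $x\in L(N)$, so $O(\Pi,p)=L(N)$. QED

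**Corollary 1.** A ddp has a strong representation iff $S$ is regular and $\{O(D,p):p\in P\}$ is a finite family of regular sets. It has a weak representation iff $S$ is regular and there is an $\ell$ such that every $O(D,p)$ contains a policy of length at most $\ell$.

*proof:* (only if): An automaton has finitely many subautomata, and a run which repeats no state has length less than $|Q|$.

(if): In the first case take the product of complete automata for $S$ and for the sets $O(D,p)$. Each $O(D,p)$ is obtained from it by making some final states nonfinal. In the second case take the product of an automaton for $S$ with a length counter which stops at $\ell+1$. Apply Theorem 1. QED

## 4. Local representations with real prices.

The subautomaton in Theorem 1 changes with the input. We now show that for a local process one subautomaton serves all inputs. The idea is to find prices at which every feasible solution is arbitrarily close to being the only optimum and the costs behave continuously.

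Let $W$ be the finite set of prefixes of legal sequences accepted by $M$.

**Lemma 1.** Let an sdp on $M$ solve $D(\mathcal F,\mathbb R_+)$. Suppose there is an input $p^*$ such that, for each $X\in\mathcal F$, there are inputs $p^1,p^2,\dots$ satisfying

1. $X$ is the only optimal member at each $p^j$;
2. $g(x,p^j)\to g(x,p^*)$ for all $x\in W$.

Then a subautomaton of $M$ lists $\mathcal F$.

*proof:* Fix $X$. Each $O(\Pi,p^j)$ contains a traceable ordering of $X$, and one ordering $w_X$ occurs for infinitely many $j$. Passing to the limit gives two facts.

(i) If $x$ is a prefix of $w_X$, $y\in W$ and $t(x)=t(y)$, then $g(x,p^*)\le g(y,p^*)$.

(ii) $g(w_X,p^*)\le g(w,p^*)$ for every accepted legal $w$.

Since $O(\Pi,p^*)$ is nonempty and consists of legal sequences, (ii) gives $w_X\in O(\Pi,p^*)$.

Call the prefixes of the sequences $w_X$ *chosen*. Let $N$ be the union of the runs of the $w_X$, with their last states final. By (i), all chosen prefixes reaching a state $q$ have the same cost $c_q$ at $p^*$.

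Every transition $(q,a)$ of $N$ extends one chosen prefix to another, so $h(c_q,q,a,p^*)=c_{t(q,a)}$. By induction, every sequence reaching $q$ in $N$ has cost $c_q$. Hence every sequence accepted by $N$ has the cost of some $w_X$. It therefore lies in $O(\Pi,p^*)$ and is legal. QED

**Theorem 2.** Let $M$ be an automaton.

(a) If $\mathcal F$ is partitioned, then $D(\mathcal F,\mathbb R_+)$ is solved by a local sdp within $M$ whose functions $h_{q,a}$ are Borel iff a subautomaton of $M$ lists $\mathcal F$.

(b) For arbitrary $\mathcal F$, $D(\mathcal F,\mathbb R_+)$ is solved by a local sdp within $M$ whose functions $h_{q,a}$ are nondecreasing in both arguments iff a subautomaton of $M$ lists $\mathcal F$.

*proof:* (if): Use the standard process.

(only if): We may suppose that the sdp is on $M$ itself. We verify the hypothesis of Lemma 1.

(a) For $x\in W$ and $s\in\mathbb R_+^n$, let $\gamma_x(s)$ be the cost of $x$ when all elements of $A_i$ have price $s_i$. This is a Borel function. If $x$ is a prefix of an ordering of $Y$, locality gives $g(x,p)=\gamma_x(p_Y)$.

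By Lusin's theorem there is a compact $K\subset(1,2)^n$ of positive measure such that the restrictions to $K$ of the finitely many $\gamma_x$ are continuous. By Lebesgue's density theorem $K$ contains a point $s$ of density one. Let $p^*$ give price $s_i$ to all of $A_i$.

Fix $X$ and $0<\varepsilon<1$. Choose all prices independently and uniformly: from $(s_i-\varepsilon,s_i)$ for the element of $X$ in $A_i$, and from $(s_i,s_i+\varepsilon)$ for the other elements of $A_i$. Then $X$ is the only optimal member.

For each $Y\in\mathcal F$ the vector $p_Y$ is uniform on a cube of side $\varepsilon$ with a corner at $s$. So the probability that $p_Y\notin K$ tends to zero with $\varepsilon$. As $\mathcal F$ is finite, for all small $\varepsilon$ some outcome has $p_Y\in K$ for every $Y$. Along such outcomes with $\varepsilon\to0$, continuity on $K$ gives $g(x,p)\to\gamma_x(s)=g(x,p^*)$ for all $x\in W$.

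(b) By induction on length, $g(x,p)$ is nondecreasing in $p$. Write $\tau\mathbf 1$ for the constant price $\tau$. Each function $\tau\mapsto g(x,\tau\mathbf 1)$ has at most countably many discontinuities. Choose $\tau>0$ at which these functions are continuous for all $x\in W$, and put $p^*=\tau\mathbf 1$.

Let $p^j$ be $\tau$ on $X$ and $\tau+1/j$ elsewhere. Then $X$ is the only optimal member, and

$$g(x,\tau\mathbf 1)\le g(x,p^j)\le g(x,(\tau+1/j)\mathbf 1).$$

This gives the required convergence. QED

Part (a) assumes no monotonicity, and neither part assumes continuity.

## 5. Local representations with integer prices.

With integer prices no limit can be taken. Moreover a single real cost can record a whole partial solution together with its prices. We show that a monotonic process gains nothing from this on a partitioned indecomposable family, while a nonmonotonic one can gain exponentially.

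Let $\mathcal F$ be partitioned and let a local sdp solve $D(\mathcal F,\mathbb N)$. Each $X\in\mathcal F$ is the only optimum for some prices, so some ordering of $X$ is accepted. For $s\in\mathbb N^n$ let $\Gamma_X(s)$ be the least cost of an accepted ordering of $X$ when $p_X=s$. Inequalities between vectors are coordinatewise, and $\mathbf 1=(1,\dots,1)$.

The following lemma, proved in the appendix, says that one sufficiently high price outweighs bounded changes in all the others.

**Lemma 2.** If $\mathcal F$ is indecomposable, there are positive integers $R$ and $C$ with the following property. Let $b,s,s'\in\mathbb N^n$ and let $\ell\ge0$ be an integer. Suppose that

$$b\ge R\mathbf 1,\qquad b\le s\le b+\ell\mathbf 1,\qquad s'\ge b,\qquad s'_j\ge b_j+C(\ell+1)\ \text{ for some }j.$$

Then $\Gamma_Y(s)<\Gamma_Z(s')$ for all $Y,Z\in\mathcal F$.

We also need Gallai's theorem (Graham, Rothschild and Spencer 1990): for every $E$ and every colouring of $\mathbb N^n$ with finitely many colours, some set $b+d\{0,\dots,E\}^n$ with $d\in\mathbb N$ is monochromatic. The use of a Ramsey theorem to make an algorithm behave uniformly is familiar from (Moran, Snir and Manber 1985).

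**Theorem 3.** Let $\mathcal F$ be partitioned and indecomposable. Then $D(\mathcal F,\mathbb N)$ is solved by a monotonic local sdp within $M$ iff a subautomaton of $M$ lists $\mathcal F$.

*proof:* (if): Use the standard process.

(only if): We may suppose that the sdp is on $M$ itself. By induction, monotonicity holds with any sequence in place of the single decision $a$.

*Step 1: choosing the orderings.* Take $R$ and $C$ from Lemma 2. Put $\psi(\ell)=C(\ell+1)$ and $E=\psi^n(0)$, where powers denote iteration. For each $s\ge R\mathbf 1$ and each $X$, choose an accepted ordering of $X$ attaining $\Gamma_X(s)$. Colour $s$ by the tuple of these orderings.

Gallai's theorem gives $b\ge R\mathbf 1$, $d\in\mathbb N$ and orderings $w_X$ such that $w_X$ attains $\Gamma_X(s)$ for all $s\in b+d\{0,\dots,E\}^n$. Let $N$ be the union of the runs of the $w_X$, with their last states final. It remains to prove that $N$ accepts only legal sequences.

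An element of $A_i$ has *level* $\ell$ if its price is $b_i+\ell d$. A *grid input* gives every element a level in $\{0,\dots,E\}$. Put

$$\theta_\ell=\max\{\Gamma_Y(s):Y\in\mathcal F,\ s\in\mathbb N^n,\ b\le s\le b+\ell d\mathbf 1\}.$$

*Step 2: a lower bound on costs.* Let $p$ be a grid input and let $M$ accept $u$, with $|u|\le n$. We claim:

$$\text{if $u$ is illegal or has a decision of level at least $\psi(\ell)$, then } g(u,p)>\theta_\ell. \tag{1}$$

For legal $u$ this follows from Lemma 2, since $\psi(\ell)d\ge C(\ell d+1)$.

If $u$ is illegal, then its at most $n$ decisions include no member of $\mathcal F$. Give every decision not in $u$ the level $\psi(\ell)$. This does not change the cost of $u$. By Lemma 2 every accepted legal sequence now costs more than $\theta_\ell$. The least cost of an accepted sequence is attained by a legal one, so $u$ too costs more than $\theta_\ell$.

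*Step 3: each state of $N$ has a depth.* Suppose that $w_X=xw$ and $w_Y=yz$, with $t(x)=t(y)$ and $|y|<|x|$. Let $p$ give level 0 to $Y$ and level 1 to all other decisions. Then $Y$ is the only optimal member and $w_Y$ is a cheapest accepted ordering of it, so $w_Y\in O(\Pi,p)$.

The accepted sequence $yw$ is shorter than $n$. By (1), $g(yw,p)>\theta_1\ge g(xw,p)$. Monotonicity gives $g(x,p)<g(y,p)$, and then $g(xz,p)\le g(yz,p)$. So $xz\in O(\Pi,p)$, which is impossible because $|xz|>n$.

Thus all prefixes of the $w_X$ which reach a given state have the same length. Call this length the depth of the state. Every transition of $N$ raises the depth by one, and the final states of $N$ have depth $n$.

*Step 4: exchanging prefixes.* Call a sequence $w\in L(M)$ of length $n$ *$j$-tame* if

$$g(w,p)\le\theta_{\psi^j(\ell)}$$

whenever $p$ is a grid input with all levels at most $\ell$ and $\psi^j(\ell)\le E$. Each $w_X$ is 0-tame, and $j$-tame implies $(j+1)$-tame. By (1), a $j$-tame sequence is legal if $\psi^j(0)\le E$.

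We prove the following exchange rule.

> Let $uz$ be $i$-tame and $yz'$ be $j$-tame, where $t(u)=t(y)$, $|u|=|y|$ and $\psi^{i+j+1}(0)\le E$. Then either $u$ and $y$ contain the same decisions, or $uz'$ is $(i+j+1)$-tame.

Both $uz$ and $yz'$ are legal. Suppose that $u$ and $y$ do not contain the same decisions. Then some decision of $y$ is not in $u$.

Let $p$ be a grid input with all levels at most $\ell$, where $\psi^{i+j+1}(\ell)\le E$. Put $\ell'=\psi^{i+1}(\ell)$. Obtain $p'$ from $p$ by raising to level $\ell'$ the decisions of $y$ which do not occur in $uz$. Since $y$ and $z'$ are disjoint, $p'$ agrees with $p$ on $u$, $z$ and $z'$.

The sequence $yz$ either repeats a decision or contains one of level $\ell'$. Hence by (1)

$$g(yz,p')>\theta_{\psi^i(\ell)}\ge g(uz,p)=g(uz,p').$$

Monotonicity gives $g(u,p')<g(y,p')$, and therefore

$$g(uz',p)=g(uz',p')\le g(yz',p')\le\theta_{\psi^j(\ell')}.$$

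This proves the rule.

*Step 5: conclusion.* Let $u$ be a sequence of length $r$ with a run in $N$, so that $r\le n$. We show by induction that some $r$-tame sequence has a prefix which reaches $t(u)$ and is a rearrangement of $u$.

For $r=0$ take any $w_X$. Now let $u=u'a$. By induction there is an $(r-1)$-tame sequence $vz$, where $v$ is a rearrangement of $u'$ reaching $t(u')$. By the definition of $N$, some $w_Y$ has the form $yaz'$ with $t(y)=t(u')$. Step 3 gives $|y|=|v|$.

If $y$ and $v$ contain the same decisions, then $w_Y$ serves, with prefix $ya$. Otherwise $vaz'$ is $r$-tame by the exchange rule, and it serves with prefix $va$.

Taking $r=n$, every sequence accepted by $N$ is a rearrangement of an $n$-tame sequence, and hence is legal. QED

The proof only compares costs. It therefore also covers costs in any totally ordered set, such as lexicographically ordered vectors.

**Corollary 2.** Consider monotonic local processes on integer prices, or Borel local processes on real prices. In either class the least number of states is exactly $2^n$ for the $n\times n$ assignment problem, and exactly $(n-1)2^{n-2}+2$ for the directed travelling salesman problem on $n\ge3$ cities.

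*proof:* Take as blocks the rows of the price matrix. If either family were decomposable, the set of columns used by the rows in $I$ would be the same in all solutions.

This is false for permutations. For tours it is false when $|I|=1$, since the successor of a city varies. It is false when $2\le|I|<n$, since every city then follows a member of $I$ in some tour. So Theorems 2 and 3 apply, and it suffices to bound an automaton which lists the family. For this we use the usual counting argument (Jerrum and Snir 1982).

Remove the states on no accepting run. Each remaining state has a depth $r$, and any prefix reaching it can be combined with any accepting continuation.

For assignments, a fixed continuation allows at most $r!$ sets of decisions as prefixes, and a fixed prefix allows at most $(n-r)!$ sets as continuations. So there are at least $\binom nr$ states of depth $r$.

For tours and $1\le r\le n-1$, a continuation consists of $n-r$ arcs which divide the cities into $r$ paths. It lies in $(r-1)!$ tours. Likewise a prefix lies in $(n-r-1)!$ tours. The number of states of depth $r$ is therefore at least

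$$\frac{(n-1)!}{(r-1)!\,(n-r-1)!}=(n-1)\binom{n-2}{r-1}.$$

Summing, and counting depths 0 and $n$, gives the lower bounds. They are attained by the recursion on sets of used columns and by the Bellman–Held–Karp recursion. QED

In Smith's setting the principle of optimality can always be turned into strict monotonicity on the same automaton. For local processes the situation is very different.

**Theorem 4.** For each $n\ge3$ there is a partitioned indecomposable family $\mathcal F$ with the following properties.

(a) $D(\mathcal F,\mathbb N)$ is solved by a local sdp with $2n$ states which satisfies the principle of optimality.

(b) Every monotonic local sdp solving $D(\mathcal F,\mathbb N)$ has at least $2^n/(6n^2)$ states.

*proof:* Let $A_i=\{(i,0),(i,1)\}$, and identify solutions with binary strings. For a nonempty set $T$ of strings of even parity, put $\mathcal F_T=\{0,1\}^n\setminus T$.

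This family is indecomposable. Given $I$, take $x\in T$. Change one position of $x$ outside $I$ to get $Y$, and one position inside $I$ to get $Z$. Then $Y,Z\in\mathcal F_T$, but their combination is $x$.

We prove (a) for every $T$. The automaton reads the bits in order. It has a start state, one final state, and two states at each depth $1,\dots,n-1$ which record the parity so far. For a string $x$ of length $r$ put

$$\sigma(x)=\sum_{i\le r}\bigl(p(i,x_i)+x_i2^{-i}\bigr).$$

The integer part of $\sigma(x)$ is the total price, and its fractional part determines the bits of $x$. The first $n-1$ steps accumulate $\sigma$. The last step forms $\sigma(x)$ and decodes $x$. It returns $\sigma(x)/(1+\sigma(x))$ if $x\notin T$, and 1 if $x\in T$.

This process is local. The set $O(\Pi,p)$ consists of the single string $y\notin T$ which minimizes $\sigma$, and $y$ is optimal.

Let $o$ minimize $\sigma$ over all strings of length $n$. There are distinct positive numbers $\delta_i$ such that changing bit $i$ of $o$ adds $\delta_i$ to $\sigma$. If $o\notin T$, then $y=o$. If $o\in T$, then all neighbours of $o$ have odd parity, so $y$ is obtained by changing the bit with the least $\delta_i$.

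Thus a proper prefix of $y$ is either the cheapest string of its length or the cheapest one of the opposite parity. So $y$ is traceable. At the nonfinal states the principle of optimality follows from additivity.

For (b) we count. Let $\nu$ be the least number such that each $\mathcal F_T$ is listed by an automaton with at most $\nu$ states. Such automata accept at most $(\nu+1)^{2n\nu}2^\nu$ different sets, and there are $2^{2^{n-1}}-1$ families. If $\nu<2^n$, taking logarithms gives

$$(2n^2+1)\nu\ge2^{n-1}-1.$$

In any case $\nu\ge2^n/(6n^2)$. Choose $T$ requiring $\nu$ states and apply Theorem 3. QED

Two examples show that the assumptions on $\mathcal F$ in Theorem 3 cannot be dropped either. In both, $\varphi(z)=z/(1+z)$ and prices are integers.

*Example 1 (a decomposable family).* Let $\mathcal F=\{x\in\{0,1\}^3:x_2=x_3\}$, and use the parity automaton above. The first step sets the cost to $2p(1,x_1)+x_1$, and the second adds $\varphi(p(2,x_2))$.

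At the last step write $c=m+\rho$ with $m$ an integer and $0\le\rho<1$. The parity of $m$ gives $x_1$, and the state then gives $x_2$. Return

$$m+\tfrac12\varphi\bigl(\varphi^{-1}(\rho)+p(3,x_3)\bigr)$$

if $x_3=x_2$, and $m+\frac12$ otherwise. Each step is nondecreasing in $c$. The process optimizes $x_1$ first and then $x_2=x_3$, so it solves the problem. But a subautomaton accepting 000 and 111 also accepts 001.

*Example 2 (an unpartitioned family).* Let $\mathcal F$ be the spanning trees of the complete graph on $n+1$ vertices. Let $M$ be a chain of $n+1$ states accepting all sequences of $n$ edges. Associate with a sequence its list of triples (flag, price, name of edge), where the flag is 0 as long as the edges are distinct and acyclic, and 1 afterwards.

Order the lists of each length lexicographically. This order is countable, so it embeds in $(0,1)$; use the image as the cost. The process is local and monotonic, and the least sequence of each length is the one built by Kruskal's algorithm.

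A subautomaton which accepts any sequence accepts a set of the form $U_1\cdots U_n$. If it lists $\mathcal F$, then the $U_i$ are disjoint, so two edges of one $U_i$ never occur together. But any two edges lie in a common spanning tree. Hence every $U_i$ is a singleton and only one tree is listed, a contradiction.

## 6. Nonserial representations.

Many dynamic programs combine several partial solutions in one step. A *nonserial process* has a finite ordered set of states, some of them final, and finitely many rules

$$r:\quad q\leftarrow\sigma_1\cdots\sigma_{d_r}\qquad(d_r\ge1).$$

Each $\sigma_j$ is a decision or a state earlier than $q$. A *derivation* of $q$ is a tree with a rule for $q$ at its root, and a derivation of each state $\sigma_j$ as a subtree. Its cost is $h_r(c_1,\dots,c_{d_r})$, where $c_j$ is the price of the decision or the cost of the subtree. There are finitely many derivations.

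A derivation is *accepted* if its root state is final. It is *legal* if its decisions, counted with multiplicity, form a member of $\mathcal F$. It is *traceable* if each subtree, including the whole tree, has least cost for its root state.

The process *solves* the problem if, at every input, all accepted derivations of least cost are legal and optimal, and one of them is traceable. It is *monotonic* if, at every input, replacing a subtree by one with the same root state and no greater cost never increases the total cost.

**Theorem 5.** Let a nonserial process solve $D(\mathcal F,\Lambda)$, and suppose that one of the following holds.

(a) $\Lambda=\mathbb R_+$, $\mathcal F$ is partitioned, and every $h_r$ is Borel.

(b) $\Lambda=\mathbb R_+$ and every $h_r$ is nondecreasing in all its arguments.

(c) $\Lambda=\mathbb N$, $\mathcal F$ is partitioned and indecomposable, and the process is monotonic.

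Then one can delete rules and make final states nonfinal so that all accepted derivations are legal and every member of $\mathcal F$ has one.

*proof:* In the earlier proofs, read "subtree" for prefix and "rule" for transition. A continuation becomes an accepted derivation with one subtree removed, and length becomes the number of occurrences of decisions. Keep the rules occurring in the derivations $w_X$, and keep their root states final. Call the subtrees of the $w_X$ chosen.

The verification of the hypothesis of Lemma 1, the proof of Lemma 2, and Steps 1, 2 and 4 of Theorem 3 are unchanged. The only adjustment is to take $E=\psi^\mu(0)$, where $\mu$ is the greatest number of rule occurrences in a derivation. Three inductions along a run must be replaced by inductions on a tree.

In Lemma 1, all chosen subtrees with root $q$ again have the same cost $c_q$ at $p^*$. Each retained rule occurs at the root of a chosen subtree, so it maps the costs $c_{\sigma_j}$ and the prices of its decisions to $c_q$. Hence every retained derivation of $q$ costs $c_q$. This proves (a) and (b).

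For (c), the argument of Step 3 shows that chosen subtrees with the same root have the same length. By the same induction on trees, every retained derivation with that root has this length.

In place of Step 5 we prove the following. If a retained derivation $u$ has $\kappa$ rule occurrences, then some $(\kappa-1)$-tame derivation has a subtree with the same root and the same decisions as $u$.

The root rule of $u$ occurs at the root of a chosen subtree $x$ of some 0-tame $w_X$. Let $u_j$ and $x_j$ be the corresponding immediate subtrees, and let $u_j$ have $\kappa_j$ rule occurrences. By induction there is a subtree $v_j$ of a $(\kappa_j-1)$-tame derivation, with the root and decisions of $u_j$.

Treat the indices $j$ in turn. Leave $x_j$ in place if it has the same decisions as $v_j$. Otherwise replace it by $v_j$; by the exchange rule this raises the index of tameness by at most $\kappa_j$. Since $\sum_j\kappa_j=\kappa-1$, the claim follows.

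If $u$ is accepted, it has length $n$. It therefore has exactly the decisions of a tame, hence legal, derivation. QED

Replacing each retained $h_r$ by a sum gives a $(\min,+)$ circuit for the optimal value. It has at most $\sum_r(d_r-1)$ additions and at most $\sum_r d_r$ gates, so lower bounds for such circuits apply directly. Two instances follow.

- Jerrum and Snir (1982) proved that a $(\min,+)$ circuit for the assignment problem needs $n(2^{n-1}-1)$ additions. Hence $\sum_r(d_r-1)\ge n(2^{n-1}-1)$ for that problem under any of (a), (b), (c).
- Jukna and Seiwert (2019) proved that a $(\min,+)$ circuit for minimum spanning trees of the complete graph needs $2^{\Omega(\sqrt n)}$ gates. Hence $\sum_r d_r\ge2^{\Omega(\sqrt n)}$ for that problem under (b).

## 7. Conclusion.

For unrestricted processes, both kinds of representation can be made additive, and the problems admitting them are described by Corollary 1. For local processes and linear problems, under the hypotheses of Theorems 2 and 3, the additive form can be chosen once for all inputs. A process which finds one optimal solution then already contains a standard dynamic program which finds all optimal sets and their true cost. On integer prices, the principle of optimality alone allows exponentially smaller local processes than monotonicity does.

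The results on local processes concern exact optimization over all prices in $\Lambda$. They do not address approximation, or algorithms whose states depend on the data.

## Appendix

*proof of Lemma 2:* If $X$ is the only optimal member at $p$, then $O(\Pi,p)$ consists of orderings of $X$. Hence

$$\Gamma_X(p_X)<\Gamma_Z(p_Z)\quad\text{for all }Z\ne X. \tag{2}$$

*Raising all prices.* Put $m=|\mathcal F|+1$. We show that

$$\Gamma_Y(s)<\Gamma_Z(s+\delta)\quad\text{for all }Y,Z\in\mathcal F,\ s\in\mathbb N^n\text{ and integer }\delta\ge m\mathbf 1. \tag{3}$$

Let $X\ne X'$, and let the integer vector $\eta$ be positive on the blocks where they differ and zero elsewhere. Price $X$ by $s$, price $X'$ by $s+\eta$, and give the other elements of $A_i$ the price $s_i+1$. Then $X$ is strictly cheapest in every block, so (2) gives $\Gamma_X(s)<\Gamma_{X'}(s+\eta)$.

Now walk from $Y$ to $Z$ through all members of $\mathcal F$ in at most $m$ steps, with consecutive members distinct. By indecomposability each block changes at least once. Divide $\delta_i$ into positive integers among the steps at which block $i$ changes, and apply the preceding inequality at each step. This proves (3).

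*A semigroup of price changes.* Fix $Y$. Let $\Delta$ be the set of $\delta\in\mathbb Z^n$ such that $\Gamma_Y(s)\le\Gamma_Y(s+\delta)$ whenever all coordinates of $s$ are sufficiently large. It contains 0 and is closed under addition. By (3) it contains every integer $\delta\ge m\mathbf 1$.

Let $v:A\to\mathbb Z$, and suppose that $X$ is the only member minimizing the total of $v$. Then

$$v_Z-v_X+2m\mathbf 1\in\Delta\quad\text{for every }Z\in\mathcal F. \tag{4}$$

Indeed, adding a constant to $v$ on a block does not change the minimizers. For large $s$ we thus obtain positive prices with $p_X=s+m\mathbf 1$ and $p_Z=s+m\mathbf 1+v_Z-v_X$. By (3), (2) and (3),

$$\Gamma_Y(s)\le\Gamma_X(p_X)\le\Gamma_Z(p_Z)\le\Gamma_Y(p_Z+m\mathbf 1).$$

*Trading one block against the others.* We claim that for each $j$ the set $\Delta$ meets

$$U=\{\delta\in\mathbb R^n:\delta_i<0\text{ for all }i\ne j\}.$$

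Suppose not. Then the convex cone generated by $\Delta$ also misses $U$. For $U$ is an open cone, so a nonnegative combination lying in $U$ could be given rational coefficients and then scaled into $\Delta$.

By separation there is $\lambda\ne0$ with $\lambda\cdot\delta\ge0$ on $\Delta$ and $\lambda\cdot\delta\le0$ on $U$. The second condition gives $\lambda\ge0$ and $\lambda_j=0$. So $I=\{i:\lambda_i>0\}$ is a nonempty proper set of blocks.

Take any $Y',Z'\in\mathcal F$. On the blocks in $I$, let $v$ be 0 on the elements of $Y'$ and 1 on the others. On the remaining blocks, let $v$ be 0 on the elements of $Z'$ and $n+1$ on the others. Let $X\in\mathcal F$ minimize the total of $v$. The total for $Z'$ is at most $n$, so $X$ agrees with $Z'$ outside $I$.

For each positive integer $r$, the member $X$ is the only minimizer of $rv-\chi_X$, where $\chi_X$ is the indicator of $X$. By (4), $\Delta$ contains $r(v_{Y'}-v_X)$ plus a vector independent of $r$. Letting $r\to\infty$ gives

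$$\lambda\cdot v_X\le\lambda\cdot v_{Y'}=0.$$

So $X$ agrees with $Y'$ on $I$. As $Y'$ and $Z'$ were arbitrary, $\mathcal F$ is decomposable. This contradiction proves the claim.

*The bound.* Let $i\ne j$ and take $\delta\in\Delta\cap U$. The coordinates of $(m+1)\delta$ other than the $j$th are at most $-(m+1)$. Adding a suitable integer vector $\ge m\mathbf 1$ shows that

$$-e_i+c\,e_j\in\Delta$$

for every sufficiently large integer $c$, where $e_i$ is the $i$th unit vector.

There are finitely many triples $(Y,i,j)$. So there are integers $c\ge1$ and $R_0\ge2$ such that

$$\Gamma_Y(s)\le\Gamma_Y(s-e_i+c\,e_j)\quad\text{for all }Y,\ i\ne j\text{ and }s\ge R_0\mathbf 1.$$

Put $R=R_0+m$ and $C=(nc+1)m$.

Let $b,s,s',\ell,j$ be as in the lemma. By the last inequality we may lower each coordinate $i\ne j$ of $s$ to $b_i-m$, in at most $n(\ell+m)$ steps altogether, without decreasing $\Gamma_Y$. The resulting vector $s''$ satisfies

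$$s''_j+m\le b_j+(nc+1)(\ell+m)\le b_j+C(\ell+1)\le s'_j.$$

Hence $s'\ge s''+m\mathbf 1$, and (3) gives $\Gamma_Y(s)\le\Gamma_Y(s'')<\Gamma_Z(s')$. QED
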